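\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newcommand{\TS}{\textsc{TwoSum}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\ufp}{ufp}
\newcommand{\sv}[2]{\langle #1;\,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Error constants of branch-free multicomponent fused multiply-add:\\
exponential versus factorial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kouya's branch-free fused multiply-add algorithms for $K=2,3,4$ words have errors of at most $C_Ku^K(|xy|+|c|)$, to leading order in $u=2^{-p}$. The proved constants are $13$, $65$ and $348$, whereas the measured ones are all close to $5$. We extend the algorithms to every $K$, keeping their order of accumulation, and determine how the true constant grows. We assume non-overlapping inputs, binary round-to-nearest-even, and no underflow or overflow, and we take the worst case as $p\to\infty$. The constant is then $2^{\Theta(K)}$, although the standard rounding model gives nothing better than $K^{(1-o(1))K}$. If each level instead adds the errors of the previous level before its own products, the operation count is unchanged and the constant becomes $K!$, up to an exponential factor. In the original order, inputs with no ties and no unusually small terms have a constant of at most $160$ whenever $2^p\ge256K^3$. For the published algorithms we prove $C_2=12$, $C_3\ge25$ and $C_4\ge37$. Finally, no network of additions on the same partial products has a constant below $2K-1$, and a fraction $O(1/K)$ of additional gates suffices to reach $2K$.
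\end{abstract}

\section{Introduction}

Multicomponent arithmetic stores a number as a sum of $K$ floating-point words and operates on it with error-free transformations. Zhang and Aiken~\cite{ZA25CAV,ZA25SC} gave branch-free networks for addition and multiplication in this format. Kouya~\cite{Kouya} fused the two operations into a multiply-add (FMA) $z\approx xy+c$ for double-word (DW), triple-word (TW) and quad-word (QW) numbers.

Kouya reports three sets of constants for the bound $|z-(xy+c)|\le C_Ku^K(|xy|+|c|)$. Machine verification gives $35/187/822$, which are the values quoted in later work~\cite{Arm26}. A manual proof gives $13/65/348$ as $u\to0$. The largest errors observed in random tests are $4.9/5.2/4.8$. Thus the proved constants grow rapidly with $K$, while the observed ones do not grow at all.

We show that the worst case follows neither pattern. The algorithms consist of levels, each of which first adds its own partial products and then adds the rounding errors of the level above. When this rule is continued to every $K$, the worst-case constant for $p\to\infty$ is \emph{exponential} in $K$. The method of the manual proof overestimates it by a factor $K^{(1-o(1))K}$. The order within a level is essential here: with the rounding errors added first, the true constant is \emph{factorial}. For random inputs and large $p$, on the other hand, the original order has a constant bounded independently of $K$, with high probability.

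The exponential upper bound rests on one observation. When a cascade of \TS{} gates emits an error, all the accumulators that this error has passed are multiples of a power of two larger than the error. A second error of the same size therefore needs a new input with bits near that position. In Kouya's order only $O(K)$ of the $K^2+K$ terms can be used in this way along any one route of error growth.

Section~\ref{sec:algo} defines the networks and states the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:inputs} constructs the inputs that prove the lower bounds. Section~\ref{sec:concl} lists what remains open. The upper bounds are proved in the appendices.

\section{Branch-free FMA networks for $K$ words}\label{sec:algo}

Throughout, $K\ge2$, the precision is $p$, and $u=2^{-p}$. The rounding $\fl$ is binary round-to-nearest-even without underflow or overflow. For $v\ne0$, $\ufp(v)$ is the largest power of two not exceeding $|v|$, and $\ulp(v)=2u\ufp(v)$. As in the manual proof of~\cite{Kouya}, the inputs $x=\sum_{k<K}x_k$, $y$ and $c$ are \emph{non-overlapping}:
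\begin{equation}\label{eq:no}
|x_{k+1}|\le u|x_k|,\qquad |y_{k+1}|\le u|y_k|,\qquad |c_{k+1}|\le u|c_k|.
\end{equation}
They are \emph{strongly non-overlapping} if $x_k=\fl(x_k+x_{k+1})$ for all $k$, and likewise for $y$ and $c$. This implies~\eqref{eq:no}. We put $X=|x_0y_0|$ and $M=X+|c_0|$, so that
\[
(1-2u)^2M\le|xy|+|c|\le(1+2u)^2M .
\]

The gate $\TS(a,b)$ returns $s=\fl(a+b)$ and $e=a+b-s$. It satisfies
\begin{equation}\label{eq:ts}
|e|\le\min\{|a|,\ |b|,\ u|a+b|,\ \tfrac12\ulp(s)\}.
\end{equation}
If $a$ and $b$ are multiples of a given power of two, then so are $s$ and $e$.

\subsection{The forward network}

Let $P_{ij}=\fl(x_iy_j)$ and $E_{ij}=x_iy_j-P_{ij}$. For $0\le k<K$, the \emph{terms of weight $k$} are the $P_{ij}$ with $i+j=k$, the $E_{ij}$ with $i+j=k-1$, and $c_k$. Their magnitudes sum to at most $(2k+1)(1+u)u^kM$. The part of $xy+c$ not contained in any term is
\begin{equation}\label{eq:R}
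R=\sum_{i+j=K-1}E_{ij}+\sum_{i+j\ge K}x_iy_j,\qquad
|R|\le\Bigl(K+\frac{K-1}{1-u}\Bigr)u^KX .
\end{equation}

\begin{algorithm}[ht]
\caption{Forward network for $z\approx xy+c$}\label{alg:fwd}
\For{$k=0,\dots,K-2$}{
Apply \TS{} to each pair $(P_{ij},P_{ji})$ and $(E_{ij},E_{ji})$ of weight $k$ with $i<j$, giving a \emph{pair sum} and a \emph{pair error}\;
Form a list $L_k$ from three consecutive parts:\newline
(a) the pair sums and unpaired terms of weight $k$, in any fixed order;\newline
(b) the pair errors of level $k-1$, in any fixed order;\newline
(c) the chain errors of level $k-1$, in the order of their creation\;
Set $A_k$ to the first entry of $L_k$. For each further entry $v$, compute $(A_k,e)\gets\TS(A_k,v)$, and call $e$ a \emph{chain error}\;
}
\emph{Last level:} sum the terms of weight $K-1$ by plain additions, with any fixed bracketing. To the result add the errors of level $K-2$, singly or in separately summed groups, giving $A_{K-1}$\;
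Normalize $(A_0,\dots,A_{K-1})$ without changing the sum $z=\sum_kA_k$\;
\end{algorithm}

We call every instance of Algorithm~\ref{alg:fwd} a \emph{forward network}. The DW, TW and QW algorithms of~\cite{Kouya} are instances. As in the manual proof there, we take the normalization to be exact, which is automatic if it uses \TS{} gates. The networks with $K\ge5$ are our extension. They involve one choice that first matters for $K=5$, namely that all pair errors precede the chain errors.

Level $k\le K-2$ has $(k+1)^2$ gates, and the last level has $K^2$ additions. For fixed $K$, every value at level $k$ is $O(u^k)M$. Since the gates are exact,
\begin{equation}\label{eq:dec}
xy+c-z=R+(\text{sum of the rounding errors of the last level}).
\end{equation}

\subsection{The reversed and raised networks}

We compare the forward network with two variants.
\begin{itemize}
\item A \textbf{reversed network} arranges each list $L_k$ in the order (c), (b), (a). Its operation count is that of the forward network.
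\item A \textbf{raised network} keeps the order (a), (b), (c), but each level $k\le K-2$ takes the terms of weight $k+1$ instead of those of weight $k$. The terms $c_0$ and $P_{00}$ are appended to $L_0$, in this order. The last level adds parts (b) and (c) from left to right. Level $k\le K-2$ now has $(k+2)^2+1$ gates. The total increase is $(K-1)(K+2)$ gates, a fraction $O(1/K)$.
\end{itemize}
Identity~\eqref{eq:dec} holds for both variants.

\subsection{Error bounds}

The \emph{error constant} of a network is
\[
C_K=\limsup_{p\to\infty}\ \sup_{x,y,c}\ \frac{|z-(xy+c)|}{u^K(|xy|+|c|)},
\]
where the supremum is over the inputs that satisfy~\eqref{eq:no} and $M>0$.

\begin{theorem}\label{thm:fwd}
Forward networks have $C_K=2^{\Theta(K)}$. More precisely, the following hold for every forward network.
\begin{enumerate}
\item[(i)] If $2^p\ge256K^3$, then all inputs satisfying~\eqref{eq:no} give
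\[
|z-(xy+c)|\le250K^2(12u)^K(|xy|+|c|).
\]
\item[(ii)] If $K\ge3$, then $C_K\ge\frac7{16}\,4^{\lfloor(K-3)/11\rfloor}$, even for strongly non-overlapping inputs.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rev}
Every reversed network has $(K-1)!\,8^{-K}\le C_K\le K!\,2^{O(K)}$. The lower bound holds even for strongly non-overlapping inputs.
\end{theorem}

Call inputs satisfying~\eqref{eq:no} \emph{regular} if they have the following two properties.
\begin{itemize}
\item[(R1)] Every nonzero $x_{k+1}$ has $|x_{k+1}|<\frac12\ulp(x_k)$, and likewise for $y$ and $c$.
\item[(R2)] For $k\le K-2$, each of $c_k$ and the products $x_iy_j$ with $i+j=k$ is either zero or at least $100u^{k+1}M$ in magnitude.
\end{itemize}
Condition (R2) allows a term to lie almost a whole word below its nominal size $u^kM$.

\begin{theorem}\label{thm:reg}
If $2^p\ge256K^3$, every forward network satisfies $|z-(xy+c)|\le160u^K(|xy|+|c|)$ on regular inputs. For fixed $K$, the word-by-word roundings of three independent uniform reals in $(-1,1)$ are regular with probability tending to $1$ as $p\to\infty$.
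\end{theorem}

\begin{theorem}\label{thm:small}
The DW, TW and QW algorithms of~\cite{Kouya} have $C_2=12$, $C_3\ge25$ and $C_4\ge37$.
\end{theorem}

\begin{theorem}\label{thm:opt}
Every algorithm that obtains its output words from the terms by floating-point additions and subtractions has $C_K\ge2K-1$. Every raised network has $C_K\le2K$.
\end{theorem}

Table~\ref{tab:const} collects the results. Theorem~\ref{thm:fwd}(i) describes the growth in $K$; for $K\le4$ the upper bounds of~\cite{Kouya} are much smaller.

\begin{table}[ht]\centering\small
\caption{Error constants. The three numerical columns on the left are from~\cite{Kouya}. The machine proof assumes strongly non-overlapping inputs; the other bounds assume only~\eqref{eq:no}.}\label{tab:const}
\begin{tabular}{lccccc}
\toprule
 & machine proof & manual, $u\to0$ & measured & true $C_K$ & raised network\\
\midrule
DW & 35 & 13 & 4.9 & $12$ & $\le4$\\
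TW & 187 & 65 & 5.2 & $\ge25$ & $\le6$\\
QW & 822 & 348 & 4.8 & $\ge37$ & $\le8$\\
$K$ words & & & & $2^{\Theta(K)}$ & $\le2K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\subsection{Kouya: bounds from the standard model}

The manual proof in~\cite{Kouya} bounds each sum by the triangle inequality, and each error by $u$ times the bound on its sum. This method cannot give Theorem~\ref{thm:fwd}(i).

To see this, note that at level $h$ the term $P_{0h}$ is followed by $h^2$ errors of level $h-1$. Each of these occupies one position in every later list, and their order is preserved. The bound on an entry is counted in the error at its own position and at every later position. Hence $P_{0h}$ is counted at least once for each nondecreasing sequence of $K-1-h$ of these $h^2$ positions. The resulting constant is at least $(h^2/K)^{K-1-h}$, which is $K^{(1-o(1))K}$ for $h=\lceil K/\log K\rceil$.

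\subsection{Bailey et al.\ and Ogita--Rump--Oishi: accumulation by levels}

Accumulating partial products level by level goes back to the QW multiplication of Hida, Li and Bailey~\cite{HLB01}. Jolde\c{s}, Marty, Muller and Popescu~\cite{JMMP16} extended it to arbitrary lengths and analyzed it.

Ogita, Rump and Oishi~\cite{ORO05} studied $K$ cascaded summations of $n$ arbitrary numbers. The input-relative term of their bound has the order $(2nu)^K$. We use their ``vertical'' reading of a cascade, in which one summand at a time passes through all levels. The difference is that our bound is governed by the number of geometric sequences among the summands, which is $O(K)$, and by the order in which they arrive. We know of no earlier lower bound on the growth of these FMA constants, and of no earlier separation between the two orders.

\subsection{Priest, Shewchuk and Muller et al.: divisibility and sharp examples}

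Tracking the lowest nonzero bit through \TS{} is the basic technique of Priest~\cite{Priest91} and Shewchuk~\cite{Shewchuk97} for proving that outputs do not overlap. Yang~\cite{Yang26} applies it to repeated sweeps, and also uses the fact that a tie leaves an even significand. We use both facts to bound error constants.

Tight bounds for DW addition and multiplication are due to Jolde\c{s}, Muller and Popescu~\cite{JMP17} and to Muller and Rideau~\cite{MR22}; Theorem~\ref{thm:small} is a result of the same kind. Evaluating an algorithm on inputs written symbolically in $p$ is standard in that literature, and was systematized by Jeannerod, Louvet, Muller and Plet~\cite{JLMP}. Lemma~\ref{lem:sparse} is a two-parameter form of that idea.

\section{Worst-case inputs}\label{sec:inputs}

In this section $K$ is fixed and $p$ is sufficiently large. All the inputs have $|xy|+|c|\to1$.

\subsection{How the inputs are built}

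Let $\eta=2^{-\lfloor\sqrt p\rfloor}$. As $p\to\infty$, the monomials $u^\ell\eta^a$ with $\ell,a\in\mathbb Z$ are totally ordered by size. The ratio of a larger one to a smaller one is a power of two that tends to infinity. A \emph{sparse sum} is a finite linear combination of these monomials with dyadic rational coefficients independent of $p$. We write $[v]_\ell$ for the coefficient of $u^\ell\eta^0$ in $v$, and call $[v]_\ell u^\ell$ a \emph{main term} of $v$.

\begin{lemma}\label{lem:sparse}
Let $v$ be a sparse sum with leading monomial $\mu$ and leading coefficient $d$. For large $p$, $\fl(v)$ is the sparse sum obtained by keeping the monomials above $u\mu$, deleting those below $u\mu$, and rounding the coefficient of $u\mu$ to a nearest multiple of $q$. Here $q=2\ufp(d)$, except that $q=|d|$ is possible when $|d|$ is a power of two.
\end{lemma}

\begin{proof}
For large $p$ we have $\ulp(v)=qu\mu$, with $q$ as stated and independent of $p$. The part of $v$ above $u\mu$ is an even multiple of this spacing. The part below $u\mu$ is $o(u\mu)$ and eventually has constant sign, so it can only decide a tie.
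\end{proof}

On sparse inputs, a network therefore performs the same symbolic computation for all large $p$. A value at level $k$ has no monomial above $u^k$. For a gate at level $k$ whose inputs have the sum $v$, the lemma gives the following rules.
\begin{itemize}
\item[(S1)] The coefficient $[v]_k$ goes to the sum output. This also holds for a plain addition.
\item[(S2)] If $[v]_\ell=0$, then neither output has a main term of index $\ell$.
\item[(S3)] If $[v]_{\ell-1}=0$, then $[v]_\ell$ goes undivided to one of the outputs.
\item[(S4)] If $[v]_k\ne0$, then $[v]_\ell$ goes undivided to the error output for every $\ell\ge k+2$. So does $[v]_{k+1}$ if its magnitude is less than $q/2$.
\end{itemize}

Suppose that at the end $[A_k]_k\ne0$ for every $k$. By the lemma, $[A_k]_K=0$ for $k\le K-2$, and $[A_{K-1}]_K$ is a multiple of the number $q$ belonging to $A_{K-1}$. Therefore
\begin{equation}\label{eq:dist}
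C_K\ge\operatorname{dist}\bigl([xy+c]_K,\ q\mathbb Z\bigr).
\end{equation}
It remains to make the leading coefficient of $A_{K-1}$ large.

Given integers $1\le a_0<\dots<a_{K-1}$ and dyadic rationals $d_{ij}$, we take
\begin{equation}\label{eq:prog}
x_i=u^{a_i}\Bigl(\eta^{\,i-2K}+\sum_{j=0}^{K-1}d_{ij}\eta^{-j}\Bigr),\qquad y_j=u^j\eta^j .
\end{equation}
These are floating-point numbers for large $p$. They are strongly non-overlapping, since consecutive words have ratio $O(u\eta)$. Each $y_j$ is a power of two, so $P_{ij}=x_iy_j$ and $E_{ij}=0$. The only main term of $P_{ij}$ is $d_{ij}u^{a_i+j}$. We can thus prescribe the main coefficient of every product independently. A nonzero main term of a product will be called a \emph{marker}.

\subsection{The reversed network: lower bound of Theorem~\ref{thm:rev}}

Take $c=(1,0,\dots,0)$ and $a_i=i+1$. Define
\[
\alpha_0=1,\qquad \alpha_{k+1}=(\lfloor k/2\rfloor+1)\,\alpha_k/4\ \ge\ (k+1)\alpha_k/8 .
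\]
Put $d_{ij}=\alpha_{i+j}/4$ if $i\le j$ and $i+j\le K-2$. Put $d_{0,K-1}=\alpha_{K-1}/4$, and let all other $d_{ij}$ vanish.

The pair gates have zero error, because both inputs involve the same single power of $u$. So part (a) of $L_k$ contains $\lfloor k/2\rfloor+1$ markers $\alpha_ku^{k+1}/4$, in separate entries.

We claim that $[A_k]_k=\alpha_k$ for every $k$. At level $0$, the only gate keeps the main term $1$ and emits its marker, by (S1) and (S4). At a level $1\le k\le K-2$, part (c) is read first. By induction it brings the markers of level $k-1$, whose sum $\alpha_ku^k$ stays in $A_k$ by (S1). Since $\alpha_k/4<q/2$, each marker of part (a) is then emitted as soon as it is read. By (S2) no other main terms arise. At the last level, (S1) proves the claim for any bracketing.

Finally, $[xy+c]_K=\alpha_{K-1}/4$ and $q\ge\alpha_{K-1}$. Hence~\eqref{eq:dist} gives $C_K\ge\alpha_{K-1}/4\ge(K-1)!\,8^{-K}$. \qed

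\subsection{The forward network: Theorem~\ref{thm:fwd}(ii)}

In the forward order, a marker that arrives later comes from a product of smaller weight. We need later markers to be smaller nevertheless. We therefore take them from products $x_iy_j$ along which $i$ increases and $j$ decreases.

Let $g=\lfloor(K-3)/11\rfloor$ and $h=K-1-g\ge10g+2$. Set
\[
c_k=u^k\quad(k<h),\qquad c_h=\tfrac34u^h,\qquad c_k=0\quad(k>h).
\]
This is strongly non-overlapping, because ties go to even. For $0\le m\le5g$ define
\[
j_m=\begin{cases}h-1-2m&\text{if }h-1-2m\ge m,\\ h-2-2m&\text{otherwise,}\end{cases}
\qquad \ell_m=h+1+\lfloor m/5\rfloor,
\]
\[
a_m=\ell_m-j_m,\qquad d_{m,j_m}=\tfrac7{16}\,4^{\lfloor m/5\rfloor}.
\]
Let all other $d_{ij}$ vanish, and put $a_{i+1}=a_i+2$ for $i\ge5g$. Then $j_m\ge0$, $a_0=2$, and $a_{i+1}\ge a_i+2$ for all $i$. Marker $m$ is the main term $d_{m,j_m}u^{\ell_m}$ of $P_{m,j_m}$.

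\paragraph{The pair gates.}
For $i<j$ we have $a_j+i\ge a_i+j+1$, and the leading monomial of $P_{ij}$ contains a negative power of $\eta$. By Lemma~\ref{lem:sparse}, the main term of $P_{ij}$ goes to the pair sum and that of $P_{ji}$ goes to the pair error. In both cases of the definition of $j_m$, marker $m$ therefore appears in part (a) or (b) of $L_{h-1-m}$.

\paragraph{Levels $k<h$.}
We claim that the chain errors of level $k$ carry exactly the markers $m\ge h-1-k$. They do so in separate errors and in increasing order of $m$, and they carry no other main terms.

Parts (a) and (b) of $L_k$ contain $c_k$ and at most one marker, namely $m=h-1-k$. All markers have $\ell_m\ge k+2$. By (S3) this marker stays undivided. By (S4) it has been emitted once both it and $c_k$ have been read. Afterwards $[A_k]_k=1$, so each marker of part (c) is emitted as soon as it is read. With (S1) and (S2), the claim follows by induction.

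\paragraph{Levels $k=h+s$ with $0\le s\le g$.}
Put $\alpha_0=\frac34$, and $\alpha_s=5\cdot\frac7{16}4^{s-1}=\frac{35}{64}4^s$ for $s\ge1$. No $\alpha_s$ is a power of two, and $2\ufp(\alpha_s)=4^s$.

Let $s<g$. Before any marker $m\ge5s$ is read, $A_k$ has acquired the main term $\alpha_su^k$. For $s=0$ it comes from $c_h$. For $s\ge1$ it comes, by induction, from the five markers $5s-5,\dots,5s-1$, which arrive first and have $\ell_m=k$. The next five markers have $\ell_m=k+1$ and coefficient $\frac7{16}4^s<q/2$. All later markers have $\ell_m\ge k+2$. By (S4), the markers $m\ge5s$ are emitted separately and in order, which continues the induction.

At the last level, $s=g$, rule (S1) gives $[A_{K-1}]_{K-1}=\alpha_g$, so $q=4^g$. Only marker $5g$ has $\ell_m=K$, and thus $[xy+c]_K=\frac7{16}4^g$. Now apply~\eqref{eq:dist}. \qed

\subsection{DW, TW, and QW: lower bounds of Theorems~\ref{thm:small} and~\ref{thm:opt}}

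Let $\rho=2^{-\lfloor p/2\rfloor}$ and $\rho'=u/\rho$. For nonincreasing sequences $(\xi_i)$ and $(\zeta_j)$ of even integers $\le0$, put
\[
x_i=u^i(1+\rho+\xi_iu),\qquad y_j=u^j(1+\rho'+\zeta_ju).
\]
These satisfy~\eqref{eq:no}, although they are not strongly non-overlapping. For large $p$,
\[
P_{ij}=u^{i+j}\bigl(1+\rho+\rho'+(\xi_i+\zeta_j)u\bigr),\qquad
E_{ij}=u^{i+j+1}\bigl(1+\rho\zeta_j+\rho'\xi_i+\xi_i\zeta_ju\bigr).
\]
Indeed, the second expression is slightly less than half an ulp of the first, unless $\xi_i=\zeta_j=0$. In that case it is a tie that goes to even. It follows that $R=(2K-1+o(1))u^K$.

\paragraph{Any network of additions.}
Take $\xi_i=\zeta_j=0$ and $c=0$. Every term is a multiple of $\rho'u^{K-1}$, and so is every number obtained from the terms by additions and subtractions. Hence $xy+c-z\equiv R$ modulo $\rho'u^{K-1}$. Since $u=o(\rho')$, the error has magnitude at least $R$. This proves $C_K\ge2K-1$.

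\medskip
In the remaining examples, $\sv m\lambda$ at level $k$ denotes a number $u^k(m+\theta+\lambda u)$, where $m$ is a positive integer and $\theta=o(1)$ is a multiple of $64u$. Thus $P_{ij}=\sv1{\xi_i+\zeta_j}$ and $E_{ij}=\sv1{\xi_i\zeta_j}$. If $m<32$ and the number is at least $u^k\ufp(m)$, rounding moves $\lambda$ to the nearest multiple of $2\ufp(m)$. Ties go to multiples of $4\ufp(m)$.

\paragraph{DW.}
Take $\xi=(0,-2)$, $\zeta=(0,-4)$, $c_0=3u-4u^2$ and $c_1=uc_0$. Then $E_{00}=u$, and level $0$ emits $t=u-4u^2$. The four additions of the last level are
\begin{align*}
\ell=\fl(P_{01}+P_{10})&:\ \sv2{-6}\to\sv2{-8},&
v=\fl(E_{00}+c_1)&:\ \sv1{3-4u}\to\sv12,\\
w=\fl(v+\ell)&:\ \sv3{-6}\to\sv3{-8},&
\fl(t+w)&:\ \sv4{-12}\to\sv4{-16}.
\end{align*}
By~\eqref{eq:dec}, the error is $(3+2+1+2+4+o(1))u^2$, so $C_2\ge12$.

Replacing $x_1,y_1,c_1$ by $u-u^2$, $u-3u^2$, $2u^2-2u^3$ makes the inputs strongly non-overlapping. To leading order this changes only the error in $v$, which vanishes, and so it still gives $11$.

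\paragraph{TW and QW.}
Let $\delta=2^{-\lfloor p/8\rfloor}$ and take
\[
\xi=(-2,-2,-4,-4),\qquad \zeta=(-6,-12,-18,-26),
\]
\[
c_0=\delta^2+u,\qquad c_k=u^k\bigl(\delta^2+(\gamma_k-\delta)u\bigr),\qquad(\gamma_1,\gamma_2,\gamma_3)=(-14,-36,-44).
\]
For TW the last words are omitted. Level $0$ rounds $\sv1{-7}$ to $\sv1{-8}$ and emits $u$. Table~\ref{tab:run} follows the other levels in the order used in~\cite{Kouya}. In every row in which $m$ is a power of two, $\theta$ is positive and much larger than $u$.

\begin{table}[ht]\centering\small
\caption{The TW and QW runs. Errors at level $k$ are in units of $u^{k+1}$.}\label{tab:run}
\begin{tabular}{cllrl}
\toprule
level & addition & exact sum & rounded $\lambda$ & error\\
\midrule
1 & $P_{01}+P_{10}$ & $\sv2{-22}$ & $-24$ & $2$\\
 & ${}+E_{00}$ & $\sv3{-12}$ & $-12$ & $0$\\
 & ${}+c_1$ & $\sv3{-26-\delta}$ & $-28$ & $2-\delta$\\
 & ${}+{}$error of level 0 & $\sv4{-28}$ & $-32$ & $4$\\
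\midrule
2 & $P_{02}+P_{20}$ & $\sv2{-30}$ & $-32$ & $2$\\
 & ${}+P_{11}$ & $\sv3{-46}$ & $-48$ & $2$\\
 & ${}+(E_{01}+E_{10})$ & $\sv5{-12}$ & $-16$ & $4$\\
 & ${}+c_2$ & $\sv5{-52-\delta}$ & $-56$ & $4-\delta$\\
 & ${}+{}$first three errors of level 1 & $\sv9{-56}$ & $-64$ & $8$\\
 & ${}+{}$fourth error of level 1 & $\sv{13}{-64}$ & $-64$ & $0$\\
\midrule
3 & $P_{03}+P_{30}$ & $\sv2{-38}$ & $-40$ & $2$\\
 & ${}+(P_{12}+P_{21})$ & $\sv4{-76}$ & $-80$ & $4$\\
 & ${}+E_{11}$ & $\sv5{-56}$ & $-56$ & $0$\\
 & ${}+(E_{02}+E_{20})$ & $\sv74$ & $0$ & $4$\\
 & ${}+c_3$ & $\sv7{-44-\delta}$ & $-48$ & $4-\delta$\\
 & ${}+{}$sum of the errors of level 2 & $\sv{27}{-48}$ & $-64$ & $16$\\
\bottomrule
\end{tabular}
\end{table}

The additions not shown are exact. They are the parenthesized sums $\sv2{36}$, $\sv2{-36}$ and $\sv2{60}$, the intermediate value $\sv7{-56}$ at level $2$ of QW, and the sums of errors among themselves, in any bracketing. The errors of level $2$ total $20-\delta$, and those of level $3$ total $30-\delta$. Adding $R$ gives $C_3\ge20+5$ and $C_4\ge30+7$. \qed

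\section{Conclusions and future work}\label{sec:concl}

In the limit of large precision, the error constant of the $K$-word FMA is exponential in Kouya's order and factorial in the reversed order, at the same operation count. The standard model does not separate the two growth rates. Nor will tests on uniformly random inputs reveal the exponential growth, since the constant is bounded on regular inputs. Feeding each term of positive weight to the level above its own brings the constant within $1$ of the optimum for these partial products.

Three questions remain open:
\begin{enumerate}
\item[(i)] the base of the exponential, which we have placed only between $4^{1/11}\approx1.13$ and $12$;
\item[(ii)] the exact values of $C_3$ and $C_4$, and the worst cases in a fixed format such as binary64, since our lower bounds let $p$ grow;
\item[(iii)] whether replacing the chains by suitable trees gives a polynomial constant with no additional gates.
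\end{enumerate}

\appendix
\section{Proof of the exponential upper bound}\label{app:exp}

This appendix proves Theorem~\ref{thm:fwd}(i). We assume $2^p\ge256K^3$, so that $K^2u\le1/512$.

\subsection{Setting and notation}

Concatenate parts (a) and (b) of $L_{K-2}$, then those of $L_{K-3}$, and so on down to $L_0$. This gives \emph{items} $v_1,\dots,v_n$ with $n\le K^2$. Their \emph{entry levels} satisfy $\nu_1\ge\dots\ge\nu_n$.

Start with $A_0=\dots=A_{K-2}=0$. At time $t$, add $v_t$ to $A_{\nu_t}$ by \TS{}, add the error to $A_{\nu_t+1}$, and continue down to level $K-2$. Every level reads the same list as in Algorithm~\ref{alg:fwd}, apart from inserted zeros. So this is the same computation.

Let $e_k(t)$ be the error leaving level $k$ at time $t$, with $e_k(t)=0$ for $k<\nu_t$. Put
\[
D_k(t)=\sum_{s\le t}|e_k(s)|,\qquad D_{-1}=0,\qquad N_k=\sum_{\nu_t=k}|v_t| .
\]
The bound on the terms of each weight, together with $(1+u)^n\le1.01$, gives
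\begin{equation}\label{eq:mass}
N_k\le4(k+1)u^kM,\qquad |A_k(t)|\le1.01\bigl(N_k+D_{k-1}(t)\bigr),
\end{equation}
where $A_k(t)$ is the value after time $t$.

Assign to each term a size
\[
H(P_{ij})=|x_iy_j|,\qquad H(E_{ij})=u|x_iy_j|,\qquad H(c_k)=|c_k| .
\]
A term has magnitude at most $(1+u)H$. A nonzero term is a multiple of a power of two exceeding $uH$. This power is $\ulp(P_{ij})$, $\ulp(x_i)\ulp(y_j)$ and $\ulp(c_k)$, respectively.

A \emph{row} is one of the sequences $(P_{ij})_j$, $(E_{ij})_j$ with $i$ fixed, or the sequence $(c_k)_k$. Each step along a row increases the weight by one and multiplies $H$ by at most $u$. The terms of weight at most $h$ lie in $2h+2$ rows.

The \emph{sources} of an item are the item itself if it is an unpaired term, and the two inputs of its pair gate otherwise. For a power of two $\sigma$, an item is \emph{$\sigma$-active} if one of its sources satisfies
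\begin{equation}\label{eq:act}
u^2\sigma<H<\sigma/u .
\end{equation}

\subsection{Repeated errors need active items}

\begin{lemma}\label{lem:grid}
If $s<t$ and both $|e_k(s)|$ and $|e_k(t)|$ lie in $(\sigma/2,\sigma]$, then one of $v_{s+1},\dots,v_t$ is $\sigma$-active.
\end{lemma}

\begin{proof}
Call a number \emph{coarse} if it is a multiple of $2\sigma$, and \emph{tiny} if its magnitude is less than $u\sigma$.

For $\nu_s\le j\le k$, inequality~\eqref{eq:ts} gives
\[
\tfrac12\ulp(A_j(s))\ge|e_j(s)|\ge|e_k(s)|>\sigma/2,
\]
so $A_j(s)$ is coarse. For $j<\nu_s$ we have $A_j(s)=0$, because the entry levels do not increase. Thus all of $A_0(s),\dots,A_k(s)$ are coarse.

Suppose that none of $v_{s+1},\dots,v_t$ is $\sigma$-active. Each of their at most $K^2$ sources either has $H\ge\sigma/u$ and is coarse, or has magnitude at most $(1+u)u^2\sigma$. Consider the at most $K^3$ gates that form these items and pass them through the levels up to $k$.
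\begin{itemize}
\item Two coarse inputs give coarse outputs.
\item A coarse input and a tiny input are returned unchanged, up to order. Indeed, a nonzero coarse floating-point number is at distance at least $2u\sigma$ from its neighbors.
\item Two tiny inputs give outputs whose total magnitude is larger by a factor of at most $1+2u$.
\end{itemize}
By induction over the gates, the numbers present that are not coarse have total magnitude at most $K^2(1+u)(1+2u)^{K^3}u^2\sigma<u\sigma$. They are therefore tiny. But $e_k(t)$ is neither coarse nor tiny, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
Take distinct items with entry levels at most $h$, in the order of time. Suppose they are active for a nonincreasing sequence of values of $\sigma$. Then there are at most $12(h+1)$ of them.
\end{lemma}

\begin{proof}
For each item choose a source satisfying~\eqref{eq:act}. Classify the item by the row of this source, and by whether the item lies in part (a) or part (b). There are at most $4(h+1)$ classes.

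Within a class, the chosen sources have strictly decreasing weights. If a class contained four items, the first and the fourth would satisfy $H_4\ge u^{-3}H_1>\sigma_1/u\ge\sigma_4/u$. This contradicts~\eqref{eq:act}.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\beta=1.21$ and $D=D_k(t)>0$. There are a power of two $\sigma\ge D/(100K^2)$ and $r\ge1$ times $s\le t$ with $|e_k(s)|\in(\sigma/2,\sigma]$, such that $D\le11.7\,\sigma\beta^{r-1}$.
\end{lemma}

\begin{proof}
Let $r(\sigma)$ count the times $s\le t$ with $|e_k(s)|\in(\sigma/2,\sigma]$. The powers $\sigma<D/(100K^2)$ account for at most $D/100$ of the total. Among the other powers with $r(\sigma)\ge1$, let $\mu$ be the maximum of $\sigma\beta^{r(\sigma)-1}$. Those with $r(\sigma)\ge j$ are at most $\mu\beta^{1-j}$, so they sum to at most $2\mu\beta^{1-j}$. Hence
\[
0.99D\le\sum_{\sigma\ge D/(100K^2)}\sigma\,r(\sigma)\le\sum_{j\ge1}2\mu\beta^{1-j}=\frac{2\beta}{\beta-1}\,\mu<11.53\,\mu .
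\]
Take a $\sigma$ that attains the maximum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fwd}(i)}

We first bound $D_{K-2}(n)$, which we may assume to be positive. Put $t_{K-1}=n$. For $k=K-2,K-3,\dots$, apply Lemma~\ref{lem:select} to $D_k(t_{k+1})$. It gives $\sigma_k$ and $r_k$; let $t_k$ be the earliest of the $r_k$ times. Stop at the first index $k=h$ with $D_{h-1}(t_h)\le N_h$. This happens at $k=0$ at the latest.

Since $\sigma_k/2<|e_k(t_k)|\le\frac12\ulp(A_k(t_k))$ and $\sigma_k$ is a power of two, \eqref{eq:mass} gives
\begin{equation}\label{eq:sig}
\sigma_k\le\tfrac12\ulp(A_k(t_k))\le1.01u\bigl(N_k+D_{k-1}(t_k)\bigr).
\end{equation}
Consequently
\begin{equation}\label{eq:rec}
D_k(t_{k+1})\le12u\,\beta^{r_k-1}\bigl(N_k+D_{k-1}(t_k)\bigr).
\end{equation}
For $k>h$ we have $N_k<D_{k-1}(t_k)$. So~\eqref{eq:sig} and Lemma~\ref{lem:select} give
\[
\sigma_k\le2.02u\,D_{k-1}(t_k)\le202K^2u\,\sigma_{k-1}\le\sigma_{k-1}.
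\]

By Lemma~\ref{lem:grid}, the time interval $(t_k,t_{k+1}]$ contains at least $r_k-1$ items that are $\sigma_k$-active. These intervals are disjoint, and $\sigma_k$ does not increase from one to the next. For $j\ge h$ we have $e_j(t_j)\ne0$, so all items after time $t_j$ have entry level at most $j$. Lemma~\ref{lem:count} therefore gives
\[
\sum_{k=j}^{K-2}(r_k-1)\le12(j+1).
\]

Unrolling~\eqref{eq:rec} and using $\beta^{12}<9.85$, we obtain
\begin{align*}
D_{K-2}(n)&\le\sum_{j=h}^{K-2}2N_j\,(12u)^{K-1-j}\beta^{12(j+1)}\\
&\le8\cdot9.85\,(12u)^{K-1}M\sum_{j\ge0}(j+1)\Bigl(\frac{9.85}{12}\Bigr)^j
\le205\cdot12^Ku^{K-1}M .
\end{align*}
The other inputs of the last level have total magnitude at most $4Ku^{K-1}M$. Each of its $K^2$ additions errs by at most $1.01u$ times the total magnitude of all its inputs. By~\eqref{eq:R} and~\eqref{eq:dec},
\[
|z-(xy+c)|\le\bigl(2K+1.01K^2(4K+205\cdot12^K)\bigr)u^KM\le250K^2(12u)^K(|xy|+|c|).
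\]
This completes the proof. \qed

\section{Proof of the bound for regular inputs}\label{app:reg}

\subsection{A chain with coarse addends}

\begin{lemma}\label{lem:34}
Let $G$ be a power of two. Start from any floating-point number and successively add multiples of $G$, rounding each time. If every nonzero result has ulp at most $G$, the magnitudes of the rounding errors sum to at most $\frac34G$.
\end{lemma}

\begin{proof}
Let $T$ be the sum so far, and let $w$ be the largest power of two, up to $G$, that divides the current value. Once $w=G$, every further error is a multiple of $G$ of magnitude at most $G/2$, and so it vanishes.

We show that $T\le\frac34G$ always, and that $T\le w/2$ while $w<G$. An exact step changes neither $T$ nor $w$. In an inexact step, let $e$ be the error and $g\le G$ the ulp of the result. Then $e$ is a nonzero multiple of $w$, so $w\le|e|\le g/2$.

If $|e|<g/2$, then $|e|\le g/2-w$. The new $T$ is at most $g/2$, and the result is a multiple of $g$. If $|e|=g/2$, the step is a tie. The new $T$ is at most $\frac34g$, and the result is a multiple of $2g$. Both assertions are preserved in each case.
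\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

By (R1), $|x_{k+1}|<u\ufp(x_k)$ and hence $\ufp(x_{k+1})\le\frac u2\ufp(x_k)$ for nonzero words. So $|x_k|\le2^{1-k}u^k|x_0|$ for $k\ge1$, and likewise for $y$ and $c$. It follows that
\[
\sum_{i+j=k}|x_iy_j|\le k2^{2-k}u^kX\qquad(k\ge1).
\]
Therefore $|R|\le4.01u^KM$. Also, the terms of weight $k$ have total magnitude at most $(1+u)\omega_ku^kM$, where
\[
\omega_0=1,\qquad\omega_1=3,\qquad\omega_k=(3k-2)2^{2-k}\quad(k\ge2).
\]
These numbers satisfy $\omega_k+(k+1)\omega_{k-1}\le20$ and $(2k+1)\omega_k\le24.5$, with equality at $k=4$ and $k=3$ respectively.

Let $U$ be the power of two with $43M\le U<86M$, and put $G_k=2Uu^{k+1}$. By (R2) and the divisibility noted in Appendix~\ref{app:exp}, every term of weight less than $k$ is a multiple of a power of two exceeding $100u^{k+1}M$. It is therefore a multiple of $G_k$. Hence all errors arriving at level $k$ are multiples of $G_k$.

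We show by induction that the errors leaving a level $k\le K-2$ have total magnitude at most
\begin{equation}\label{eq:ind}
\bigl(1.01(k+2)\omega_kM+1.5U\bigr)u^{k+1}.
\end{equation}
No errors arrive at level $0$. Given~\eqref{eq:ind} for level $k-1$, every value at level $k$ has magnitude at most
\[
1.01\,(20.2M+1.5U)u^k<2Uu^k,
\]
and so its ulp is at most $G_k$. Up to the end of part (a), each term of weight $k$ passes through at most $k+2$ gates. These gates contribute at most the first summand of~\eqref{eq:ind}. By Lemma~\ref{lem:34}, parts (b) and (c) contribute at most $\frac34G_k$, which is the second summand.

The same bound on the values holds at the last level, $k=K-1$. Its terms are summed by $2k+1$ additions, with total error at most $1.01\cdot24.5\,u^KM$. The groups of incoming errors are summed exactly, since their partial sums are multiples of $G_k$ with ulp at most $G_k$. Lemma~\ref{lem:34} covers the remaining additions. Thus
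\[
|z-(xy+c)|\le(4.01+24.75+1.5\cdot86)u^KM\le160u^K(|xy|+|c|).
\]

Finally, let $x$ be the word-by-word rounding of a uniform real. Given $x_0,\dots,x_k$, the remainder is uniform on a subinterval of $[-\frac12\ulp(x_k),\frac12\ulp(x_k)]$ of length at least $\frac14\ulp(x_k)$. With probability $1-o(1)$, therefore, (R1) holds, $|x_0|\ge u^{1/(4K)}$, and $|x_{k+1}|\ge u^{1+1/(4K)}|x_k|$ for all $k$. The same is true of $y$ and $c$. The quantities in (R2) are then at least $u^{k+1/4}$ in magnitude, while $M\le2$. So (R2) holds for large $p$. \qed

\section{Proofs of the remaining upper bounds}

Here $K$ is fixed, and we omit factors $1+O(u)$.

\subsection{The reversed network}

List parts (b) and (a) of $L_0,L_1,\dots,L_{K-2}$ in this order. The reversed network is the cascade of Appendix~\ref{app:exp} applied to these at most $K^2$ items.

An error at time $t$ is at most $u$ times the total magnitude that its level has read up to time $t$. Iterate this estimate. An item $v$ with entry level $\nu$ contributes $u^{K-1-\nu}|v|$ to the errors leaving level $K-2$, at most once for each nondecreasing sequence of $K-1-\nu$ times. There are at most $\binom{K^2+K}{K}\le(3(K+1))^K$ such sequences. The sum over the items and the last level add only factors polynomial in $K$. Hence $C_K\le K!\,2^{O(K)}$, which completes Theorem~\ref{thm:rev}. \qed

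\subsection{DW}

In units of $u^2$, we have $|R|\le3X$. The errors in $\ell=\fl(P_{01}+P_{10})$ and $v=\fl(E_{00}+c_1)$ are at most $2X$ and $X+|c_0|$.

The last two sums are at most $uS$ and $uS'$ in magnitude, where $S\le S'$ equal $3X+|c_0|$ and $4X+2|c_0|$ up to factors $1+O(u)$. Their errors total at most $\ufp(S)+\ufp(S')$. Either these two powers of two are equal, or the first is at most half the second. Their sum is therefore at most $\max(2S,\frac32S')=6X+3|c_0|$.

The total is $12X+4|c_0|$. So $C_2\le12$, which completes Theorem~\ref{thm:small}. \qed

\subsection{The raised network}

All entries at level $k$ except the last two are $O(u^{k+1})M$. Up to quantities of that order, the last two are bounded by $u^k|c_0|$ and $u^k(X+k|c_0|)$. This holds for $k=0$, and~\eqref{eq:ts} carries it from each level to the next.

The same step shows that the rounding errors of the last level total at most $u^K(X+(K+1)|c_0|)$ to leading order. Adding~\eqref{eq:R} gives $u^K(2KX+(K+1)|c_0|)\le2Ku^KM$, which completes Theorem~\ref{thm:opt}. \qed

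\begin{thebibliography}{99}\small
\bibitem{Kouya} T. Kouya, Performance evaluation of branch-free fused multiply-add algorithms for multicomponent multiple-precision floating-point arithmetic, arXiv:2607.11391, 2026.
\bibitem{ZA25CAV} D. K. Zhang and A. Aiken, Automatic verification of floating-point accumulation networks, CAV 2025, arXiv:2505.18791.
\bibitem{ZA25SC} D. K. Zhang and A. Aiken, High-performance branch-free algorithms for extended-precision floating-point arithmetic, SC 2025.
\bibitem{Arm26} Performance evaluation of multiple-precision floating-point basic linear algebra computations optimized for Arm CPUs, arXiv:2612.13748, 2026.
\bibitem{HLB01} Y. Hida, X. S. Li and D. H. Bailey, Algorithms for quad-double precision floating point arithmetic, ARITH-15, 2001.
\bibitem{JMMP16} M. Jolde\c{s}, O. Marty, J.-M. Muller and V. Popescu, Arithmetic algorithms for extended precision using floating-point expansions, IEEE Trans.\ Comput.\ 65(4), 2016.
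\bibitem{ORO05} T. Ogita, S. M. Rump and S. Oishi, Accurate sum and dot product, SIAM J. Sci.\ Comput.\ 26(6), 2005.
\bibitem{Priest91} D. M. Priest, Algorithms for arbitrary precision floating point arithmetic, ARITH-10, 1991.
\bibitem{Shewchuk97} J. R. Shewchuk, Adaptive precision floating-point arithmetic and fast robust geometric predicates, Discrete Comput.\ Geom.\ 18, 1997.
\bibitem{Yang26} Y. Yang, A note on the renormalization of floating-point expansions, arXiv:2611.35409, 2026.
\bibitem{JMP17} M. Jolde\c{s}, J.-M. Muller and V. Popescu, Tight and rigorous error bounds for basic building blocks of double-word arithmetic, ACM Trans.\ Math.\ Softw.\ 44(2), 2017.
\bibitem{MR22} J.-M. Muller and L. Rideau, Formalization of double-word arithmetic, and comments on ``Tight and rigorous error bounds for basic building blocks of double-word arithmetic'', ACM Trans.\ Math.\ Softw.\ 48(1), 2022.
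\bibitem{JLMP} C.-P. Jeannerod, N. Louvet, J.-M. Muller and A. Plet, A library for symbolic floating-point arithmetic, HAL preprint, 2016.
\end{thebibliography}

\end{document}
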